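\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Max $K$-Armed Bandit:\\ A Short Proof of the PAC Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Max $K$-Armed Bandit problem, an agent samples from several unknown
distributions in search of one reward that is close to the largest possible.
David and Shimkin gave a lower bound on the sample complexity of every
$(\epsilon,\delta)$-correct algorithm for this task. We give a short,
self-contained proof of their bound: add a point mass to one arm, and apply
Jensen's inequality to the probability that the algorithm never sees it. The
same proof improves the constant by a factor of six, covers the optimal arm as
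well as the others, and yields their lower bound for the unified-arm model.
\end{abstract}

\section{Introduction}

Stochastic multi-armed bandit problems usually judge an arm by its mean reward
\cite{BC}. The Max $K$-Armed Bandit problem is concerned instead with the best
single reward obtained. In its PAC form, the agent must observe, with
probability above $1-\delta$, a reward within $\epsilon$ of the largest that
any arm can produce, and should use few samples to do so.

The problem is due to Cicirello and Smith \cite{CS}, and was studied further in
\cite{SS,CV}. David and Shimkin \cite{DS} treated the PAC form under a known
lower bound on the tails of the rewards. Our subject is their main result, the
lower bound on the sample complexity \cite[Theorem~1]{DS}. Its proof follows
the scheme of Mannor and Tsitsiklis \cite{MT}. An alternative distribution is
built for each arm, by one of two constructions according to the gap of the
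arm. One of these splits the distribution at a quantile and reweights the
pieces, with a separate weight for an atom at the quantile. The sample count is
then truncated by Markov's inequality, the measure is changed on the
intersection of three events, and one exceptional arm is set aside. The later
version \cite{DS2} extends the bound to concave tail functions by the same
plan, adding a fourth event and Kolmogorov's inequality. The general relative
entropy inequalities of \cite{KCG,GMS} can replace the truncation and the
change of measure, but they take the alternative distributions as given.

Two observations shorten both halves of the argument. First, the tail
assumption is one-sided, so the alternative need not imitate the shape of the
tail bound. A point mass serves for every gap, and making it slightly heavier
allows the rest of the distribution to be scaled by a single constant. Second,
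the output is an observed reward, so an algorithm that misses the point mass
fails with certainty. There is no need to ask which arm supplied the output,
and no exceptional arm arises.

Several ingredients come from earlier work. Modifying one arm at a time goes
back to Lai and Robbins \cite{LR}. Raising its maximum to $\epsilon$ above the
overall maximum, and checking the tail by subadditivity, are taken from
\cite{DS}, where scaling by a single constant is also used for large gaps and
for the unified arm. Adding a rare point mass is a familiar device in problems
about means \cite{BS,HT}. Our last step amounts to the case of
\cite[Lemma~1]{KCG} in which the event has probability one. We obtain it
directly by a coupling, without likelihood ratios or relative entropy.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lower} contains
the bound and its entire proof. Section~\ref{sec:alg} tests the constant
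against two simple algorithms, Section~\ref{sec:unified} treats the unified
arm, and Section~\ref{sec:conc} concludes. Two variants are recorded in the
Appendix.

\section{Model Definition}\label{sec:model}

The model is that of \cite{DS}. Each arm $k$ in a finite set $K$ produces
i.i.d.\ real rewards with distribution function $F_k$, independently of the
other arms. Its maximal reward $\mu_k^*=\inf\{\mu : F_k(\mu)=1\}$ is finite,
and $\mu^*=\max_{k\in K}\mu_k^*$. The agent knows constants $A>0$,
$\beta\ge0$ and $\epsilon_0>0$. We write $G(x)=Ax^\beta$ for $x>0$, and call
the instance $(F_k)_{k\in K}$ \emph{admissible} if it satisfies the following.

\begin{assumption}\label{as}
For all $k\in K$ and $0<x\le\epsilon_0$,
\[
F_k(\mu_k^*-x)\le 1-G(x).
\]
\end{assumption}

In particular $G(\epsilon_0)\le1$. The function $G$ is nondecreasing, and for
$\beta\le1$ it is subadditive: $G(x+y)\le G(x)+G(y)$.

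An algorithm, possibly randomized, uses its past observations to decide which
arm to sample next and when to stop. It takes $T_k$ samples from arm $k$, where
$T=\sum_k T_k$ is almost surely finite, and returns the largest observed reward
$V$. It is \emph{$(\epsilon,\delta)$-correct} if
\[
P(V\le\mu^*-\epsilon)<\delta
\]
on every admissible instance. Its \emph{sample complexity} on an instance is
$E[T]$.

\section{A Lower Bound}\label{sec:lower}

We bound the number of samples from each arm separately.

\begin{theorem}\label{thm}
Let $\beta\le1$, $\epsilon\in(0,\epsilon_0)$ and $\delta\in(0,1)$. For every
$(\epsilon,\delta)$-correct algorithm, every admissible instance and every arm
$k\in K$,
\begin{equation}\label{eq:main}
E[T_k]\ \ge\ \frac{1-A\epsilon_0^\beta}{A\,d_k^{\beta}}\,\ln\frac1\delta,
\qquad\text{where } d_k=\min(\epsilon_0,\ \epsilon+\mu^*-\mu_k^*).
\end{equation}
\end{theorem}

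Roughly, arm $k$ could be hiding a better reward that appears once in
$1/G(d_k)$ samples, and the algorithm has to rule this out. This applies to an
optimal arm too. The theorem of David and Shimkin follows at once.

\begin{corollary}[{\cite[Theorem~1]{DS}}]\label{cor:DS}
In the setting of Theorem~\ref{thm}, assume also that
$\epsilon_0\le(4A)^{-1/\beta}$, that is, $A\epsilon_0^\beta\le1/4$. Then for
any optimal arm $k^*$,
\[
E[T]\ \ge\ \sum_{k\in K}\frac{3}{4A\,d_k^\beta}\ln\frac1\delta
\ \ge\ \sum_{k\in K\setminus\{k^*\}}\frac{1}{8A\,d_k^\beta}
\ln\frac{3}{16\delta}.
\]
\end{corollary}

\begin{proof}
Sum \eqref{eq:main} over $k$ and use $1-A\epsilon_0^\beta\ge3/4$.
\end{proof}

To prove Theorem~\ref{thm} we plant the hidden reward, check that
Assumption~\ref{as} still holds, and compute the probability that the algorithm
misses it.

\begin{proof}[Proof of Theorem~\ref{thm}]
We may assume $G(\epsilon_0)<1$ and $E[T_k]<\infty$, since otherwise
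\eqref{eq:main} is trivial. Put $d=d_k$ and
\[
\lambda=\frac{G(d)}{1-G(\epsilon_0)} .
\]
Modify arm $k$ by tossing an independent coin for each of its rewards: keep the
reward with probability $e^{-\lambda}$, and otherwise replace it by
$\mu^*+\epsilon$. The modified arm has maximal reward $\mu^*+\epsilon$, and
below this value its distribution function is $e^{-\lambda}F_k$.

\emph{The modified instance is admissible.} It suffices to check that for
$0<x\le\epsilon_0$,
\begin{equation}\label{eq:adm}
F_k(\mu^*+\epsilon-x)\ \le\ 1-G(x)+G(d)\ \le\ e^{\lambda}\,(1-G(x)).
\end{equation}
The first inequality is clear if $x\le d$, as the middle term is then at least
$1$. If $x>d$, then $d<\epsilon_0$, so $\mu^*+\epsilon=\mu_k^*+d$.
Assumption~\ref{as} now bounds the left side by $1-G(x-d)$, and
$G(x-d)\ge G(x)-G(d)$ by subadditivity. The second inequality holds because
$G(d)\le\lambda(1-G(x))$ and $1+\lambda\le e^\lambda$.

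\emph{The algorithm may miss the planted reward.} Run the algorithm on both
instances, with the same underlying reward sequences and the same internal
randomness. The count $T_k$ in the original run is independent of the coins, so
the first $T_k$ rewards of arm $k$ are all kept with probability
$E[e^{-\lambda T_k}]$. In that event the two runs coincide. The run on the
modified instance then returns at most $\mu^*$, which is a failure, since the
maximal reward there is $\mu^*+\epsilon$. By correctness on the modified
instance and Jensen's inequality,
\[
\delta\ >\ E\big[e^{-\lambda T_k}\big]\ \ge\ e^{-\lambda E[T_k]} .
\]
Taking logarithms gives \eqref{eq:main}.
\end{proof}

The proof in \cite{DS} ends by invoking $(1-x)^{1/x}\ge e^{-1}$, although for
$0<x<1$ the inequality goes the other way. Corollary~\ref{cor:DS} shows that
the bound stated there is valid nonetheless.

\section{Algorithms and Tightness}\label{sec:alg}

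Two simple algorithms show that the numerator $1-A\epsilon_0^\beta$ in
\eqref{eq:main} has the right values at both ends of its range. Let
$n=\lceil\ln(1/\delta)/(A\epsilon^\beta)\rceil$. Any algorithm that always
takes at least $n$ samples from an optimal arm is $(\epsilon,\delta)$-correct,
since it fails with probability at most $(1-A\epsilon^\beta)^n<\delta$.

\begin{example}[$A\epsilon_0^\beta$ small]
Sample every arm $n$ times. When all arms are optimal, this matches
\eqref{eq:main} up to rounding and the factor $1-A\epsilon_0^\beta$.
\end{example}

\begin{example}[$A\epsilon_0^\beta=1$]\label{ex:edge}
Let $A=\beta=\epsilon_0=1$, so that the rewards of arm $k$ exceed $\mu_k^*-1$
almost surely. Draw one reward $X_k$ from each arm, discard the arms with
$X_k+1\le\max_j X_j$, and sample each remaining arm $n$ more times. An optimal
arm is never discarded, so this algorithm is correct. If one arm is uniform on
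$[2,3]$ and the others are uniform on $[0,1]$, each of the others is sampled
exactly once, however small $\delta$ is. Hence the numerator in \eqref{eq:main}
cannot be replaced by a positive absolute constant.
\end{example}

\section{The Unified-Arm Model}\label{sec:unified}

In the unified-arm model, each reward comes from a uniformly chosen, unlabeled
arm. The agent thus faces a single arm that satisfies Assumption~\ref{as} with
$A/|K|$ in place of $A$. As in \cite[Appendix~B]{DS}, correctness is required
for every distribution that obeys this tail bound. A separate proof was needed
in \cite{DS}, because a sum that omits the optimal arm is empty for one arm.
Theorem~\ref{thm} applies directly.

\begin{corollary}
Let $\beta\le1$, $A\epsilon_0^\beta\le|K|/2$, $\epsilon\in(0,\epsilon_0)$ and
$\delta\in(0,1)$. Every $(\epsilon,\delta)$-correct algorithm for the unified
arm satisfies
\[
E[T]\ \ge\ \frac{|K|}{2A\epsilon^\beta}\ln\frac1\delta .
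\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm} to one arm with constant $A/|K|$. Then $d_k=\epsilon$,
and the numerator in \eqref{eq:main} is at least $1/2$.
\end{proof}

This implies the bound $\frac{|K|}{4A\epsilon^\beta}\ln\frac{3}{5\delta}$ of
\cite[Theorem~3]{DS}.

\section{Conclusion}\label{sec:conc}

Both lower bounds of \cite{DS} follow, with better constants, from one planted
reward and Jensen's inequality. The hypothesis $\beta\le1$, which is also made
in \cite{DS}, enters only through the first inequality of \eqref{eq:adm}. We
have not addressed the case $\beta>1$ or the upper bounds of \cite{DS}.

\section*{Appendix: Two Variants}

Neither variant is needed for the results above.

\paragraph{Rewards with densities.}
The model allows atoms, but for $0<\beta\le1$ Theorem~\ref{thm} remains true if
all instances are required to have densities. In the proof, plant
$\mu^*+\epsilon-\epsilon U^{1/\beta}$ instead of $\mu^*+\epsilon$, with a fresh
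$U$ uniform on $(0,1)$ each time. For $\epsilon\le x\le\epsilon_0$, the
modified distribution function at $\mu^*+\epsilon-x$ is the same as before, so
\eqref{eq:adm} applies. At $x=\epsilon$ it gives
$1-e^{-\lambda}\ge G(\epsilon)$. For $x<\epsilon$, the mass above
$\mu^*+\epsilon-x$ is therefore $(1-e^{-\lambda})(x/\epsilon)^\beta\ge G(x)$.
The rest of the proof is unchanged.

\paragraph{Concave tail bounds.}
The proof uses only that $G$ is positive, nondecreasing and subadditive on
$(0,\epsilon_0]$. It therefore gives
\[
E[T_k]\ \ge\ \frac{1-G(\epsilon_0)}{G(d_k)}\ln\frac1\delta
\]
for the concave tail bounds of \cite{DS2} as well. Put
$\Theta_k=\min(\epsilon_0,\max(\epsilon,\mu^*-\mu_k^*))$. Since
$G(d_k)\le2G(d_k/2)\le2G(\Theta_k)$, we recover the bound
\[
E[T]\ \ge\ \sum_{k\ne k^*}\frac{1}{32\,G(\Theta_k)}\ln\frac{3}{20\delta}
\]
of \cite[Theorem~1]{DS2} whenever $G(\epsilon_0)\le15/16$. That theorem is
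stated with no restriction on $G(\epsilon_0)$, but some restriction is needed.
In Example~\ref{ex:edge} we have $T=|K|+n$, which is less than
$\frac{|K|-1}{32}\ln\frac{3}{20\delta}$ when $\delta$ is small and $|K|$ is
large.

\end{document}
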